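# Approximating a Network Reliability $R$ in Time $\tilde O(m\,\epsilon^{-2}\log(2/R))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a small probability $R$ by repeated simulation takes a number of simulations proportional to $1/R$. We show that $1/R$ can be replaced by $\log(2/R)$ when $R$ is the $st$-reliability of a network whose arcs operate independently with known probabilities. For every directed or undirected network with $n$ nodes and $m$ arcs, we give an $(\epsilon,\delta)$ relative error approximation scheme with expected running time $\tilde O(m\epsilon^{-2}\log(2/R))$, counting arithmetic at unit cost. This is nearly linear in the size of the network whenever $R$ is at least inverse polynomial in $n$. The best earlier bound known to us for general networks is $\tilde O(m\epsilon^{-2}\min\{n,1/R\})$. The analysis rests on a gluing inequality, with a logarithmic loss, which we prove for all directed networks.

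## 1. Introduction

Dagum, Karp, Luby and Ross [2] determined, up to a constant, how many draws are needed to estimate the mean of a $[0,1]$ random variable to a given relative error. Jones [7] worked to lower that constant, and applied the resulting scheme to the probability that two nodes of an unreliable network are connected. In this application the mean being estimated can be exponentially small, and then no choice of constant makes the method efficient. The underlying question is how much more it costs to estimate a rare connection than a common one.

We show that it costs only logarithmically more. Up to logarithmic factors and one pass over the input, a reliability $R$ can be estimated for the price of $\epsilon^{-2}\log(2/R)$ ordinary simulations of the network. The network may contain cycles, and the arc probabilities may be arbitrary.

Two features of the scheme were suggested by [7]. An independent pilot sample determines how the main sample is drawn. Also, as proposed in Section 6 of [7], the part of a quantity that is already in hand is carried forward deterministically, and only the remainder is sampled.

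Section 2 states the problem and Section 3 reviews earlier algorithms. Section 4 constructs the estimator, and Section 5 builds the scheme from it, assuming a bound on a variance parameter. Section 6 supplies two such bounds. The main results are Theorems 3 and 4 in Section 7. Section 8 compares running times and treats the Delaunay networks used in [7].

## 2. Problem: Reliability to Specified Error

Consider a directed network with node set $V$, $|V|=n\ge2$, and $m$ arcs. Arc $e$ operates with known probability $p_e$, independently of the others. Write $u\to v$ if there is a directed path of operating arcs from $u$ to $v$, allowing the empty path. For a set $A$, write $A\to v$ if $a\to v$ for some $a\in A$. Fix a source $s$ and a terminal $t$, and let

$$R_v=\mathbb P(s\to v),\qquad R=R_t>0,\qquad \Lambda=1+\ln(1/R).$$

An $(\epsilon,\delta)$ approximation is an estimate $\hat R$ with $\mathbb P(|\hat R/R-1|>\epsilon)\le\delta$. Throughout, $0<\epsilon,\delta\le1/2$.

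We delete loops, merge parallel arcs, and delete nodes with $R_v=0$. Then $m\ge n-1$. The expected size of one operating state is

$$\bar m=n+\sum_e p_e\le 2m+1.$$

An undirected edge is replaced by two independent opposite arcs. This leaves every $R_v$ unchanged, because a search from $s$ needs to examine each edge in at most one direction.

Arithmetic on real numbers, logarithms and uniform random draws have unit cost. The notation $\tilde O$ hides a fixed power of $\log(n\Lambda)$ and one factor of $\log(1/\delta)$.

## 3. Existing Algorithms

Computing $R$ exactly is #P-hard [12]. Direct simulation approximates it in time $\tilde O(m\epsilon^{-2}/R)$.

For acyclic networks, Zenklusen and Laumanns [14] construct a $[0,1]$ random variable whose mean $\mu$ is $R$ divided by the expected number of operating $st$-paths. This is the variable used in [7]. By the lower bound of [2], a general purpose scheme needs at least on the order of $1/(\epsilon\mu)$ draws of it when $\mu$ is small. This can be prohibitive. Put $k$ blocks in series, each made of two disjoint paths of two arcs, with all probabilities equal to $p$. Then $\mu=(1-p^2/2)^k$.

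Polynomial time schemes for all acyclic networks were given by Feng and Guo [5] and by Amarilli, van Bremen and Meel [1]. Feng, Fu and Guo [4] then obtained a scheme for general networks, with running time $\tilde O(mn\epsilon^{-2})$.

Our scheme is a splitting method in the sense of Kahn and Harris [8]. Its closest relative is RESTART [13], which repeats the excursions of a process above a threshold. Keeping a reusable stock of samples at each node is the approach of [5]. Our contribution is a way of splitting under which every node is visited only a few times, together with the inequality that controls its variance.

## 4. A New Estimator

Fix a set $U$ of *active* nodes. A *job* is a pair $(u,B)$, where $u\notin U$ and $B\subseteq V$ is a set of *blocked* nodes. For $v\in U$, let

$$h_U(u,B;v)=\mathbb P(\text{some operating path from $u$ to $v$ has all its nodes after $u$ in } U\setminus B).$$

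The following procedure searches from $u$ while postponing the nodes of a set $H$. Each postponed node gives rise to a new job.

**Algorithm 1.** (One run of a job).

*Inputs:* a job $(u,B)$, the active set $U$, and a *held* set $H\subseteq U$.

*Output:* a list of jobs.

The run uses its own copy of $B$. To *expand* a node $y$, draw fresh states for the arcs from $y$ into $U$. Each head $z\notin B$ of an operating arc is declared *found* and is added to $B$. If $z\in H$, it is also placed in a queue.

*Step 1:* Place $u$ in the queue.

*Step 2:* While the queue is not empty, remove a node $x$ and carry out the following *phase*.

- If $x\ne u$, output the job $(x,B)$, with the current value of $B$.
- Expand $x$. Then expand found nodes of $U\setminus H$ until none remains unexpanded.

No node is expanded twice, so a run is an ordinary search of a fresh operating state. Whatever $H$ is, it finds $v$ with probability $h_U(u,B;v)$.

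**Lemma 1.** *Let $U'=U\setminus H$, let $v\in U'$, and let $\beta\ge\mathbb P(H\to v)$. Let $X$ be the sum of $h_{U'}(x,B';v)$ over the jobs $(x,B')$ output by one run of $(u,B)$. Then*

$$h_U(u,B;v)=h_{U'}(u,B;v)+\mathbb E[X].\tag{1}$$

*Moreover, if $|\lambda|\beta\le1/2$, then*

$$\mathbb E[e^{\lambda X}-1-\lambda X]\le2\lambda^2\beta\,\mathbb E[X].\tag{2}$$

*Proof.* Number the phases $0,1,2,\ldots$. Let $\mathcal G_i$ be the history at the start of phase $i$, and let $x_i$ and $B_i$ be its starting node and blocked set. Put $a_i=h_{U'}(x_i,B_i;v)$, with $a_i=0$ if there is no phase $i$. Thus $X=\sum_{i\ge1}a_i$.

At the start of phase $i$, no arc leaving $x_i$ or a node of $U'\setminus B_i$ has been drawn. The phase finds $v$ exactly when there is an operating path from $x_i$ to $v$ whose later nodes lie in $U'\setminus B_i$. Hence

$$a_i=\mathbb P(v\text{ is found in phase }i\mid\mathcal G_i).$$

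Since $v$ is found at most once, summing expectations over $i\ge0$ gives (1).

Now let $i\ge1$. If $v$ is found in phase $i$ or later, it is reached from $x_i$ or from another node waiting in the queue. All these nodes lie in $H$, and the path uses only arcs that were undrawn at the start of phase $i$. Therefore

$$\mathbb E\Big[\sum_{l\ge i}a_l\,\Big|\,\mathcal G_i\Big]\le\mathbb P(H\to v)\le\beta.$$

We finish with the moment argument of Khas'minskii [9]. For $k\ge2$,

$$X^k\le k!\sum_{1\le i_1\le\cdots\le i_k}a_{i_1}\cdots a_{i_k}.$$

Condition on $\mathcal G_{i_{k-1}}$ to bound the sum over $i_k$, and repeat. This gives $\mathbb E[X^k]\le k!\,\beta^{k-1}\mathbb E[X]$. The left side of (2) is then at most $\mathbb E[X]\sum_{k\ge2}|\lambda|^k\beta^{k-1}\le2\lambda^2\beta\,\mathbb E[X]$. □

Equation (1) allows the nodes of $H$ to be removed from the active set without bias. The old job is kept as it is, and the new jobs account for the paths through $H$.

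## 5. A New Approximation Scheme

The scheme doubles its sampling rate at each stage. Once a node is found often enough to be estimated, it is retired, and no later search enters it.

**Algorithm 2.** (Retirement scheme).

*Inputs:* the error parameter $\epsilon$, an integer $J\ge1$, and a variance parameter $\Gamma\ge1$.

*Output:* an estimate $\hat R_v$ for every node $v$.

Set

$$\eta=\epsilon/12,\qquad K=\big\lceil96\,\Gamma\eta^{-2}\ln(32n(J+1))\big\rceil,\qquad N_j=2^jK.$$

Begin with $\hat R_s=1$, $U=V\setminus\{s\}$, and a list containing the single job $(s,\emptyset)$ with weight $1$. In a *batch* at stage $j$, each job of weight $w$ receives a Poisson number of runs with mean $wN_j$. All these numbers and runs are independent. For $j=0,1,\ldots,J$:

*Step 1:* Perform a batch with empty held set. For $v\in U$, let $Y_j(v)$ be the number of runs that find $v$.

*Step 2:* If $j=J$, set $\hat R_v=Y_j(v)/N_j$ for all $v\in U$ and stop. Otherwise let $H=\{v\in U:Y_j(v)\ge K/2\}$, and set $\hat R_v=Y_j(v)/N_j$ for $v\in H$.

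*Step 3:* Perform a fresh batch with held set $H$. Afterwards, add the jobs it outputs to the list, each with weight $1/N_j$. Old jobs keep their weights. *Retire* the nodes of $H$ by replacing $U$ with $U\setminus H$.

The variance of the estimate for $v$ is governed by the most reliable node that reaches $v$. Define

$$M_v=\max\{R_a:a\to v\},\qquad r_v=\max\{R_v,2^{-J}\}.$$

Here $M_v$ is a random variable, determined by one operating state.

**Theorem 1.** *Suppose that $\mathbb E[M_v]\le\Gamma r_v$ for every $v$. Then, with probability at least $7/8$, Algorithm 2 gives $|\hat R_v-R_v|\le\epsilon r_v$ for all $v$ simultaneously.*

*Proof.* Let $U_j$ be the active set at the start of stage $j$. For $v\in U_j$, let

$$F_j(v)=\sum w\,h_{U_j}(u,B;v),$$

where the sum is over the weighted jobs in the list at that time. After $v$ is retired, keep $F_j(v)$ at its last value. We have $F_0(v)=R_v$. The set $H$ is fixed before Step 3 begins, so (1) shows that $F_j(v)$ is a martingale. Given the history before stage $j$, the count $Y_j(v)$ is Poisson with mean $N_jF_j(v)$.

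Say that stage $j$ *fails* if some $v\in U_j$ violates one of

$$|F_j(v)-R_v|\le\eta r_v,\tag{3}$$

$$|Y_j(v)-N_jF_j(v)|\le\eta K.\tag{4}$$

If stage $j$ does not fail, then every $v\in U_j$ satisfies

$$|Y_j(v)/N_j-R_v|\le2\eta\max\{R_v,2^{-j}\}.\tag{5}$$

Since $2\eta\le1/6$, for $j<J$ this implies

$$v\in H\ \Rightarrow\ R_v\ge2^{-j}/3,\qquad\qquad v\in U_{j+1}\ \Rightarrow\ R_v\le2^{-j}.\tag{6}$$

Suppose that no stage fails. By (5) and (6), a retired node has error at most $6\eta R_v$. A node estimated at stage $J$ has error at most $2\eta r_v$. It therefore suffices to show that the probability of a failure is at most $1/8$.

*Violations of (4).* Suppose that no earlier stage has failed and that (3) holds at stage $j$. For $v\in U_j$ we have $r_v\le2^{1-j}$, so $N_jF_j(v)\le2N_jr_v\le4K$. Bernstein's inequality for a Poisson variable bounds the conditional probability of violating (4) by

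$$2\exp\Big(-\frac{\eta^2K^2}{2(4K+\eta K/3)}\Big)\le2e^{-\eta^2K/9}.$$

The sum over all nodes and stages is at most $1/16$.

*Violations of (3).* Fix $v\neq s$, and define the deterministic numbers

$$\beta_j=\mathbb P(M_v\ge2^{-j}/3),\qquad\gamma_j=2^{-j}\beta_j/r_v.$$

The values $2^{-j}$ that are at most $3M_v$ sum to at most $6M_v$. Hence

$$\sum_j\gamma_j\le6\,\mathbb E[M_v]/r_v\le6\Gamma.\tag{7}$$

For $j<J$, let $D_j=(F_{j+1}(v)-F_j(v))/r_v$ if $v\in U_{j+1}$ and none of the stages $0,\ldots,j$ fails. Otherwise let $D_j=0$. Which case applies is known before Step 3 of stage $j$. Condition on the history up to that point, and consider the first case.

By (6), $\mathbb P(H\to v)\le\beta_j$. By (1), $N_jr_vD_j$ is the sum of the variables $X$ of Lemma 1 over the batch, minus the mean of that sum. Let

$$\theta=\pm\frac{\eta K}{48\Gamma},\qquad \lambda=\frac{\theta}{N_jr_v}.$$

Then $|\lambda|\beta_j=|\theta|\gamma_j/K\le\eta/8$, so (2) applies. The compound Poisson formula gives

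$$\ln\mathbb E[e^{\theta D_j}\mid\text{history}]=\sum_{\text{jobs}}wN_j\,\mathbb E[e^{\lambda X}-1-\lambda X]\le2\lambda^2\beta_jN_jF_j(v)\le\frac{4\theta^2\gamma_j}{K}.$$

Here we used $\sum w\,\mathbb E[X]\le F_j(v)\le2r_v$. The final bound also holds when $D_j=0$. Iterating it, and using (7) and Markov's inequality,

$$\mathbb P\Big(\Big|\sum_jD_j\Big|>\eta\Big)\le2\exp\Big(-|\theta|\eta+\frac{24\Gamma\theta^2}{K}\Big)=2\exp\Big(-\frac{\eta^2K}{96\Gamma}\Big)\le\frac1{16n}.$$

If $v$ violates (3) at the first stage that fails, then $|\sum_jD_j|>\eta$. Summing over $v$ contributes at most another $1/16$. □

## 6. Two Upper Bounds on the Variance Parameter

### 6.1. Using a Gluing Inequality

To bound $\mathbb E[M_v]$, we must join a path from $s$ into a set $A$ to a path from $A$ to $v$. The difficulty is that the node of $A$ that reaches $v$ is random. In a network with cycles, the search that identifies this node can reveal failed arcs that $s$ needs in order to reach it.

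For undirected graphs, Kozma and Nitzan [10] conjectured the inequality below with constant $1$, in their work on critical percolation. We neither use nor prove that sharp form. Our version loses a logarithm and holds for all directed networks. Revealing arcs along a decision tree is a standard tool in percolation; see, for example, [6].

Let $L_k=1+1/2+\cdots+1/k$, with $L_0=0$.

**Theorem 2** (Gluing Inequality)**.** *In any directed network with independent arcs, for every node $v$ and every nonempty set of nodes $A$,*

$$\mathbb P(A\to v)\,\min_{a\in A}\mathbb P(s\to a)\le L_{|A|}\,\mathbb P(s\to v).$$

*Proof.* Let $T=\{x:x\to v\}$ and $Q=|T\cap A|$. For $a\in A$, let $\nu_a=1/Q$ if $a\in T$, and $\nu_a=0$ otherwise. Also let

$$Z=\mathbb 1(s\to v),\qquad G_a=\mathbb 1(s\to v\text{ or }s\to a),\qquad\phi=L_Q-\mathbb 1(Q>0).$$

If $a\in T$, then $G_a=Z$. Consequently

$$\sum_a\nu_a=\mathbb 1(Q>0),\qquad\sum_a\nu_aG_a=Z\,\mathbb 1(Q>0).\tag{8}$$

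Reveal $T$ by searching backward from $v$. At each step, examine one unexamined arc whose head is already known to reach $v$. Stop when there is no such arc. This search determines $Z$, $\phi$ and every $\nu_a$.

Let $e$ be the arc examined at step $i$. For a function $f$ of the operating state, let $\partial_if$ be the conditional expectation, given the earlier steps, of the change in $f$ when $e$ is switched from failed to operating. Step $i$ changes the conditional mean of $f$ by $(\mathbb 1(e\text{ operates})-p_e)\,\partial_if$. If the search determines $f$, then for any $g$, orthogonality of martingale increments gives

$$\operatorname{Cov}(f,g)=\mathbb E\sum_ip_e(1-p_e)\,\partial_if\,\partial_ig.\tag{9}$$

We claim that at every step

$$0\le\partial_iG_a\le\partial_iZ,\qquad\qquad\sum_a(-\partial_i\nu_a)^+\le\partial_i\phi.\tag{10}$$

To prove this, fix any states for the other unexamined arcs, and switch $e$ on.

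The function $G_a$ cannot decrease. If it increases, then $s$ did not reach $v$ before the switch, and after it some operating path from $s$ uses $e$. The head of $e$ is known to reach $v$, so $Z$ increases as well. Averaging proves the first part of (10).

For the second part, the switch can only enlarge $T$, changing $Q$ to some $Q'\ge Q$. If $Q=0$, then no $\nu_a$ decreases, and neither does $\phi$. If $Q\ge1$, the decreases in the $\nu_a$ add up to

$$Q\Big(\frac1Q-\frac1{Q'}\Big)=\frac{Q'-Q}{Q'}\le L_{Q'}-L_Q,$$

which is the increase in $\phi$. Averaging, and using convexity of the positive part, proves the claim.

By (10), $-\sum_a\partial_i\nu_a\,\partial_iG_a\le\partial_i\phi\,\partial_iZ$. Thus (9) yields

$$-\sum_a\operatorname{Cov}(\nu_a,G_a)\le\operatorname{Cov}(\phi,Z)\le\mathbb E[\phi Z],$$

where the last step uses $\phi,Z\ge0$. Adding the expectation of the second identity in (8),

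$$\sum_a\mathbb E[\nu_a]\,\mathbb E[G_a]\le\mathbb E[Z L_Q]\le L_{|A|}\,\mathbb P(s\to v).$$

Finally, $\mathbb E[G_a]\ge\mathbb P(s\to a)$ and $\sum_a\mathbb E[\nu_a]=\mathbb P(A\to v)$. □

**Corollary 1.** *For every node $v$, $\mathbb E[M_v]\le(1+JL_n)\,r_v$.*

*Proof.* For $0<x\le1$, apply Theorem 2 to $A=\{a:R_a\ge x\}$, which contains $s$. This gives $\mathbb P(M_v\ge x)\le L_nR_v/x$. Hence

$$\mathbb E[M_v]\le2^{-J}+\int_{2^{-J}}^1\frac{L_nR_v}{x}\,dx\le(1+JL_n)\,r_v.\qquad\square$$

### 6.2. Using Pivotal Arcs

A second bound is better when $J$ is very large. Call an arc *pivotal* if switching its state changes whether $s\to v$. This event is independent of the state of the arc itself.

**Lemma 2.** *For every node $v$, $\mathbb E[M_v]\le nR_v$.*

*Proof.* Let $S=\{x:s\to x\}$ and $T=\{x:x\to v\}$. Given $T$, an independent copy of $S$ meets $T$ with probability at least $M_v$. Therefore

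$$\mathbb E[M_v]\le\sum_{W\subseteq V}\mathbb P(S=W)\,\mathbb P(W\to v).$$

The terms with $v\in W$ sum to $R_v$. For $v\notin W$, consider the last arc by which a path from $W$ to $v$ leaves $W$. This gives

$$\mathbb P(W\to v)\le\sum_{e=(y,x):\ y\in W,\ x\notin W}p_e\,\mathbb P(x\to v\text{ outside }W).$$

The event $S=W$ depends only on arcs with tails in $W$, so it is independent of the event that $x\to v$ outside $W$. Together these events imply that $e$ is failed and pivotal. Summing over $W$,

$$\mathbb E[M_v]-R_v\le\sum_ep_e\,\mathbb P(e\text{ failed and pivotal})=\sum_e(1-p_e)\,\mathbb P(e\text{ operating and pivotal}).$$

Operating pivotal arcs exist only when $s\to v$, and they lie on every operating path from $s$ to $v$. There are at most $n-1$ of them, so the last sum is at most $(n-1)R_v$. □

The hypothesis of Theorem 1 therefore holds in every network with

$$\Gamma=\min\{n,\,1+JL_n\}.\tag{11}$$

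We use this value from now on.

## 7. Bounds on the Running Time

The nominal number of runs grows exponentially with $j$, but most of these runs find nothing and need not be generated. We use three data structures.

*Blocked sets.* These are stored as persistent binary tries [3]. A lookup or insertion takes $O(\log n)$ time, and copying a set means copying a pointer.

*Outgoing arcs.* The arcs from a node $y$ into $U$ are the leaves of a balanced binary tree. Each subtree stores the product of $1-p_e$ over its leaves. The root gives the probability $q_y$ that at least one of these arcs operates. Given that a subtree contains an operating arc, its children's products give the probabilities that the left child alone, the right child alone, or both contain one. Descending in this way lists the operating arcs in $O(\log n)$ time each. An arc is deleted, in $O(\log n)$ time, when its head is retired.

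*Jobs.* All jobs starting at a node $u$ have the same weight. Let $W_u$ be their total weight, and keep the values $W_uq_u$ in a sum tree. We generate only those runs whose first expansion has an operating arc. By Poisson thinning, their number is Poisson with mean $N_j\sum_uW_uq_u$, and it can be drawn in time proportional to one plus its value. For each such run, choose $u$ with probability proportional to $W_uq_u$, and choose a job at $u$ uniformly. Then draw the first expansion conditioned to have an operating arc.

Counters are kept only for nodes that are found. The total time is then $O(\log n)$ times the sum of $m$, $J$, the number of times a node is found, and the number of operating arcs drawn.

**Lemma 3.** *The expected time spent in stages that are not preceded by a failed stage is $O((m+J+K\bar m)\log n)$.*

*Proof.* By (6), a node $x$ can be active in such a stage $j$ only if $2^jR_x\le2$. The rates $N_j$ of these stages sum to at most $4K/R_x$, and each stage has at most two batches.

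Since $F_j(x)$ is a nonnegative martingale with mean $R_x$, a batch at stage $j$ finds $x$ at most $N_jR_x$ times in expectation. So $x$ is found at most $8K$ times in expectation over all the stages in question. Each finding leads to one expansion with fresh arcs. The expected number of findings, plus operating arcs in the resulting expansions, is therefore at most $8K\bar m$.

It remains to count operating arcs in the first expansions of runs. If $u$ is retired at stage $j$, each run in Step 3 that finds $u$ outputs exactly one job at $u$. The conditional mean of $W_u$ is then $F_j(u)$, the final value of that martingale. Hence $\mathbb E[W_u]\le R_u$, and this also holds for $u=s$. An arc $(u,x)$ is thus drawn as operating in a first expansion at most $8K\,p_{ux}R_u/R_x$ times in expectation.

We claim that for $x\ne s$,

$$\sum_up_{ux}R_u\le R_x\Big(1+\sum_up_{ux}\Big).\tag{12}$$

The event $s\to u$ does not depend on arcs leaving $u$. So the left side is the expected number of operating arcs into $x$ whose tails are reachable from $s$. This number is zero unless $s\to x$. Search from $s$, one arc at a time, until $x$ is first reached. At that moment exactly one examined arc into $x$ operates, and the unexamined arcs have their original distribution. This proves (12).

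Summing over $x$ shows that first expansions contribute at most another $8K\bar m$. □

**Theorem 3.** *For any directed or undirected network and any integer $J\ge1$, one can compute estimates that, with probability at least $1-\delta$, satisfy*

$$|\hat R_v-R_v|\le\epsilon\max\{R_v,2^{-J}\}\qquad\text{for all nodes }v.$$

*The worst-case running time is*

$$O\Big(\big(m+J+\bar m\,\epsilon^{-2}\min\{n,J\log n\}\log(nJ)\big)\log n\,\log(1/\delta)\Big).$$

*Proof.* Run Algorithm 2 with (11). If it exceeds eight times the bound of Lemma 3, stop it and return zeros. By the proof of Theorem 1 and Markov's inequality, with probability at least $3/4$ no stage fails and the algorithm finishes. All its estimates are then accurate.

Repeat this independently $O(\log(1/\delta))$ times and take the median at each node. With probability at least $1-\delta$, more than half of the repetitions are accurate at every node, and then so are the medians. □

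For a single terminal, no advance knowledge of $R$ is needed.

**Theorem 4.** *For any directed or undirected network, an $(\epsilon,\delta)$ approximation of the $st$-reliability can be computed in expected time*

$$\tilde O\big(m+\Lambda+\bar m\,\epsilon^{-2}\min\{n,\Lambda\}\big).$$

*In particular, the expected time is $\tilde O(m\epsilon^{-2}\log(2/R))$.*

*Proof.* For $i=1,2,\ldots$, apply Theorem 3 with $J=2^i$ and error probability $\delta2^{-i}$, using fresh randomness. Return the first estimate with $\hat R_t\ge2^{1-J}$.

With probability at least $1-\delta$, every call is accurate. An accurate call with $R\le2^{-J}$ has $\hat R_t\le(1+\epsilon)2^{-J}$, so the procedure does not stop there. The returned estimate therefore comes from a call with $R>2^{-J}$, and has relative error at most $\epsilon$.

Once $J\ge\log_2(4/R)$, an accurate call does stop the procedure. The first such $J$ is $O(\Lambda)$. From then on the procedure continues past each call with probability at most $1/4$, while the cost of a call at most doubles, apart from logarithmic factors. Summing the costs gives the bound. □

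## 8. Comparison and Application

### 8.1. Dependence on the Reliability

The table lists running times for general networks, with logarithmic factors omitted. The last column takes $c\ge1$ fixed.

| Method | Running time | When $R=n^{-c}$ |
|---|---|---|
| Direct simulation | $m\epsilon^{-2}/R$ | $mn^{c}\epsilon^{-2}$ |
| Feng, Fu and Guo [4] | $mn\epsilon^{-2}$ | $mn\epsilon^{-2}$ |
| Theorem 4 | $m+\Lambda+\bar m\epsilon^{-2}\min\{n,\Lambda\}$ | $m+\bar m\epsilon^{-2}$ |

For any $st$-path, $\Lambda\le1+\sum\ln(1/p_e)$, where the sum runs along the path. If the probabilities are fractions written in binary, the additive term $\Lambda$ is therefore at most proportional to the length of the input. When $\Lambda\ge n$ and $\bar m$ is of order $m$, Theorem 4 does not improve on [4].

We do not prove that linear dependence on $\Lambda$ is necessary. However, a smaller power would beat the Monte Carlo rate even for connections that are not rare.

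**Lemma 4.** *Suppose that, for some $\alpha\ge0$, every reliability can be estimated within a factor of $2$, with probability $3/4$, in time $\tilde O(m\Lambda^\alpha)$. Then every network with $R\ge1/2$ admits an $(\epsilon,1/4)$ approximation in time $m\epsilon^{-1-\alpha}$, up to powers of $\log(n/\epsilon)$.*

*Proof.* Put $k=\lceil1/\epsilon\rceil$ copies of the network in series. The result has $km$ arcs and reliability $R^k\ge2^{-k}$. Estimate this reliability and take the $k$th root. The answer is within a factor $2^{1/k}\le1+\epsilon$ of $R$. □

Theorem 4 attains $\alpha=1$, the exponent that corresponds to $\epsilon^{-2}$.

### 8.2. Application: Delaunay Networks

The test networks of [7, 14] are Delaunay triangulations of $n$ uniform points in a square. The terminals $s$ and $t$ are the two points farthest apart, every edge is oriented to advance in the direction $t-s$, and every arc operates with probability $p$.

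**Corollary 2.** *For every $p\in(0,1]$, the reliability of such a network has an $(\epsilon,\delta)$ approximation in expected time $n\epsilon^{-2}\ln(e/p)\log(1/\delta)$, up to powers of $\log(n\ln(e/p))$. The expectation includes the choice of the points.*

*Proof.* The network is planar, so $m\le3n$. Because $s$ and $t$ are farthest apart, they are the extreme points in the direction $t-s$. Edges of the convex hull are Delaunay edges, so either side of the hull is almost surely a directed path from $s$ to $t$. If the hull has $k$ vertices, then $\Lambda\le1+k\ln(1/p)$. Rényi and Sulanke [11] showed that $\mathbb E[k]=O(\log n)$ for uniform points in a square. Apply Theorem 4. □

## 9. Conclusions

In a network with known, independent arc probabilities, a rare connection can be estimated at only logarithmically greater cost than a common one. Retiring nodes as soon as they can be estimated keeps the work at each node small, and the gluing inequality keeps the accumulated variance small. The constants have not been optimized, and we report no experiments. Whether the factor $\Lambda$ can be reduced remains open. By Lemma 4, replacing it with a smaller power would also improve on the Monte Carlo rate $\epsilon^{-2}$.
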